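# The Exact Error Exponent of Crowd-sourcing with an Unknown Graphon, at Every Workload

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the recovery of $T$ binary answers from crowd responses, when the probability of a correct response is an unknown function $f$ of latent task and worker features. Lee and Shah showed that $O(\delta^{-6-\epsilon}\ln(T)^{3/2})$ responses per task suffice if $f$ is Lipschitz and the crowd favors the truth by a gap $\delta$ on every task.

We determine the optimal performance under their random assignment. With $k$ responses per task, the smallest achievable error is $\exp(-(I+o(1))k)$, and recovery of all answers has a sharp threshold at $k=\ln(T)/I$. The constant $I$ is an explicit function of $f$ and of the workload. A polynomial time algorithm attains it without knowing $f$, and no algorithm that knows $f$ does better. When each worker answers a bounded number of tasks on average, this holds for every measurable $f$ with positive gaps, although no worker's feature can be estimated consistently. We also characterize which per-task error exponents, as functions of the gap, are attainable. The constant $I$ can be positive even when the gaps come arbitrarily close to zero and the error of majority voting decays only polynomially.

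**KEYWORDS:** Crowdsourcing, Graphon, Error exponent, Exact recovery, Cut norm

## 1 INTRODUCTION

### 1.1 Background

A crowd-sourcing system compensates for unreliable workers by buying several responses to each task. The classical model of Dawid and Skene [5] gives each worker one reliability for all tasks. Lee and Shah [15] proposed a non-parametric alternative, in which worker $j$ answers task $i$ correctly with probability $F_{ij}=f(t_i,w_j)$.

In their scheme each of $W$ workers receives each task with probability $p$, so a task costs $k=pW$ responses on average. Their algorithm runs a graphon estimator on $L\times L$ batches. Their main result [15, Theorem 5.1] says that a task with gap $\delta_i$, on which the estimator has small bias, satisfies
$$\mathbb P(\hat a_i\ne a_i)\le 2\exp\Big(-\frac{k\,\delta_i^2}{8pL}\Big).\tag{1}$$
In all their applications $pL\ge1$. Majority voting already has exponent at least $\delta_i^2/2$. The published version of their paper [19] notes this bound and asks when majority voting can be beaten. The real question is therefore how large the exponent in (1) can be.

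### 1.2 Contributions

We answer this question for a fixed $f$ as $T$ and $k$ grow.

* For each continuous function $r$ we find the largest constant $J(r)$ for which the bound $\exp(-k(r(\delta_i)+J(r)-o(1)))$ can hold for all tasks. Our algorithm attains it without knowing $f$ (Theorems 5.1–5.3).
* The choice $r=0$ gives the optimal exponent $I=J(0)$ and the threshold $\ln(T)/I$ for recovering all answers (Corollary 5.4).
* At bounded workload, no regularity of $f$ is needed. At growing workload we use one compactness condition, which covers Lipschitz, finite rank, finite type and monotone models.
* Under that condition, $I>0$ exactly when the rows of $2f-1$ stay away from the negatives of the rows. This criterion is the same at every workload and requires no uniform gap (Proposition 5.5).

The proof needs an estimate of the graphon only in the cut norm. We show that such an estimate suffices to sort the workers into a few classes that retain essentially all the available information about them. Unlike (1), our results are asymptotic.

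### 1.3 Organization

Section 2 gives the model and Section 3 reviews earlier work. The algorithm is in Section 4, the results in Section 5 and the proofs in Section 6. Section 7 discusses limitations.

### 1.4 Notation

We write $[n]=\{1,\dots,n\}$. For $x\in\mathbb R^W$, let $\bar x=\frac1W\sum_jx_j$ and $\|x\|_1=\frac1W\sum_j|x_j|$. Norms and inner products of functions refer to the worker distribution $\nu$. For an $n_1\times n_2$ matrix, let
$$\|Y\|_\square=\frac1{n_1n_2}\max\big\{x^\top Yz:\ x\in[-1,1]^{n_1},\ z\in[-1,1]^{n_2}\big\}.$$
The maximum is attained at sign vectors. The letter $c$ denotes positive constants that do not depend on $T$. An event holds *overwhelmingly* if, for every constant $C$, it fails with probability at most $e^{-Ck}$ for all large $T$.

## 2 SETUP

### 2.1 Model and Problem Statement

Let $(\Omega_T,\mu)$ and $(\Omega_W,\nu)$ be standard Borel probability spaces, and let $f:\Omega_T\times\Omega_W\to[0,1]$ be measurable. Put $g=2f-1$ and $g_t=g(t,\cdot)$. The features $t_1,\dots,t_T\sim\mu$ and $w_1,w_2,\ldots\sim\nu$ are independent. The true answers $a_i\in\{-1,1\}$ are arbitrary, and may depend on the task features and on independent randomness.

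Given the features and answers, the responses $M_{ij}$, for $i\in[T]$ and $j\in[W]$, are independent, with
$$\mathbb P(M_{ij}=0)=1-p,\qquad \mathbb P(M_{ij}=ya_i)=p\,\frac{1+y\,g(t_i,w_j)}2\quad(y=\pm1).$$
An estimator sees $M$ and $p$, and outputs $\hat a\in\{-1,1\}^T$.

### 2.2 Performance Metric

The cost is $k=pW$. As in [15], accuracy is measured by
$$\mathcal L_\theta=\frac1T\sum_{i\in[T]}\theta(i)\,\mathbb I(\hat a_i\neq a_i).$$
The case $\theta\equiv1$ is the fraction of errors, $\mathcal L_1$.

### 2.3 Operating Assumptions

The triple $(f,\mu,\nu)$ is fixed, while $W$ and $p$ vary with $T$.

**Condition 2.1.** *As $T\to\infty$, we have $k\to\infty$, $k/T\to0$, $p\to\rho\in[0,1]$ and $pT\to m\in(0,\infty]$.*

We call $m$ the *load*. The cost $k$ may grow arbitrarily slowly. If $m<\infty$, then $\rho=0$ and probabilities are over all the randomness. If $m=\infty$, we regard the crowd as fixed: probabilities are conditional on $w_1,w_2,\dots$, and statements hold for almost every such sequence.

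**Condition 2.2 (required only if $m=\infty$).** *For every $\epsilon>0$ there is a finite measurable partition of $\Omega_T$ with the following property. Each cell $U$ has a measurable envelope $e_U:\Omega_W\to[0,2]$ such that $\int e_U\,d\nu\le\epsilon$ and $|g_t-g_{t'}|\le e_U$ for all $t,t'\in U$.*

This holds whenever the rows $g_t$ are totally bounded in the supremum norm. It therefore holds for finite rank, for finitely many types, and for functions that are Lipschitz on each of finitely many products of bounded Euclidean sets. It also holds if $f$ is increasing in a uniform $w\in[0,1]$: group the rows by their rounded values on a fine grid.

Call $f$ *nondegenerate* if $\sup|g|<1$. When $\rho=1$ we always assume this.

### 2.4 An Essential Assumption

The pairs $(g,a)$ and $(-g,-a)$ generate the same data. We break the symmetry with the population form of the assumption in [15]. The *gap* must satisfy
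$$\delta(t):=\int g(t,w)\,d\nu(w)>0\quad\text{for almost every }t.$$
We write $\delta_i=\delta(t_i)$. We do not require $\delta_*:=\operatorname{ess\,inf}\delta(t)$ to be positive. The assumptions of Section 2 are in force throughout.

## 3 RELATED WORKS

The closest result is that of Gao, Lu and Zhou [7]. They found the exact exponent and the resulting logarithmic sample size for the Dawid–Skene model, and attained it when the individual reliabilities can be estimated accurately. Our formula reduces to their one-coin exponent when there is one task type and $p=1$. For the same model at bounded load, Karger, Oh and Shah [11] obtained budgets that are optimal up to constants. Ok, Oh, Shin and Yi [17] proved that belief propagation with a known prior is optimal in certain regimes.

For heterogeneous tasks, Khetan and Oh [12] treat a rank one model, up to constants in the exponent. Shah and Lee [19], and later Kim, Lee and Chung [13], treat finitely many types by clustering the workers before voting. We use the same two-stage outline. Mandal, Kong, Katselis and Srikant [16] treat two task types with every response observed. Shah, Balakrishnan and Wainwright [20] and Pilliat [18] obtain minimax rates for permutation-based models. These works give finite-sample or worst-case guarantees, which ours do not imply. We know of no published exact exponent for a general unknown $f$, even with Lipschitz continuity.

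For $\rho=0$ our exponent is a Chernoff–Hellinger divergence, the quantity introduced by Abbe and Sandon [1] for block models. Their threshold corresponds to a test in which the types of a vertex's neighbors are known. At bounded load the workers' features cannot be learned, and posterior means take their place in our formula.

Several tools are borrowed. Our partition subroutine is the weak regularity algorithm of Frieze and Kannan [6], run with the cut norm approximation of Alon and Naor [2]. The cut norm has been used on sparse data in [3, 4, 8]. Our last step is a generalized likelihood ratio test [9], whose hypotheses are learned from other tasks in the spirit of empirical Bayes [14]. The lower bound combines an oracle argument, as in [11, 17], with the tilting method of Shannon, Gallager and Berlekamp [21]. We use the standard concentration inequalities of Hoeffding [10], Bernstein and McDiarmid.

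## 4 ALGORITHM

The algorithm takes a continuous *target* $r:[0,1]\to\mathbb R$, with default $r=0$. It has one variant for $m<\infty$ and one for $m=\infty$, a distinction under the designer's control.

Let $n_0=\min(k,T/k)$ if $m<\infty$, and $n_0=\min(k,T/k,pT)$ otherwise. For large $T$, set
$$q=\lceil(\ln\ln n_0)^{1/4}\rceil,\qquad R=1+(2^{q^2+1}+1)^q,\qquad G=(2q+1)^R,\qquad \alpha=\frac1{qG}.$$
Then $q\to\infty$, while $q$, $R$ and $G$ are all $n_0^{o(1)}$. The subroutine PARTITION of Section 4.1 splits the rows of a matrix into at most $2^{q^2}$ groups.

**Inferring True Answers.** Split the tasks into $q$ folds of nearly equal size. For each fold $B$, let $A=[T]\setminus B$ and $n=|A|$, and let $M_A$ consist of the rows of $M$ in $A$.

1. *Sort the workers into at most $R$ classes, using only $M_A$.*

   (a) If $m=\infty$, the classes are PARTITION$(M_A^\top/p)$.

   (b) If $m<\infty$, let $N_j$ be the number of responses of worker $j$ in $A$, and let $p_2=\mathbb P(\mathrm{Bin}(n,p)\ge2)$. Form the $A\times A$ matrix with zero diagonal and
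   $$Y_{ll'}=\frac{n(n-1)}{p_2W}\sum_{j:N_j\ge2}\frac{M_{lj}M_{l'j}}{N_j(N_j-1)}\qquad(l\ne l').$$
   Group the tasks of $A$ by PARTITION$(Y)$. Workers with $N_j>q$ form one class. Two other workers share a class if, in every group, they gave the same number of $+1$ responses and the same number of $-1$ responses.

2. *Compute profiles.* Discard the classes with fewer than $W/(qR)$ workers, which removes at most $W/q$ workers. A *grid vector* is an $x\in([-1,1]\cap q^{-1}\mathbb Z)^W$ that is constant on classes and zero on discarded workers. There are at most $G$ of them. For $l\in B$, obtain the grid vector $X_l$ by averaging $M_{lj}/p$ over each retained class and rounding to the nearest allowed value.

3. *Build a dictionary.* Let $\mathcal D$ be the set of grid vectors $x$ such that $\bar x>3/q$ and $X_l\in\{x,-x\}$ for at least $\alpha|B|$ tasks $l\in B$.

4. *Decide.* For $i\in B$, output a sign $\sigma$ that maximizes
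$$\max_{x\in\mathcal D}\ e^{k\,r(\bar x)}\prod_{j\in[W]}(1+\sigma M_{ij}x_j).$$
   If $\mathcal D$ is empty, output any sign.

**Remarks.** The dictionary is a subset of $\{\pm X_l\}$. The running time is therefore polynomial in $T$ and $W$, counting an evaluation of $r$ as one step.

### 4.1 The Subroutine PARTITION

Alon and Naor [2] give an absolute constant $\kappa_0>0$ and a deterministic polynomial time algorithm with the following guarantee. For any $n_1\times n_2$ matrix $E$, it finds sign vectors $x,z$ with $x^\top Ez\ge\kappa_0n_1n_2\|E\|_\square$.

PARTITION$(Y)$ starts from $D=0$ and performs at most $q^2$ rounds. Each round applies that algorithm to $Y-D$. If $x^\top(Y-D)z\le2n_1n_2/q$, it stops. Otherwise it adds $xz^\top/q$ to $D$. At the end, two rows share a group if they have the same sign in every $x$ used in an update.

**Lemma 4.1.** *Suppose $K$ has entries in $[-1,1]$ and $\|Y-K\|_\square\le1/q$. Let $P$ be the matrix that averages within the groups of* PARTITION$(Y)$. *Then $\|(\mathrm{Id}-P)K\|_\square\le c_0/q$, where $c_0=2+4/\kappa_0$.*

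## 5 MAIN RESULTS

We first describe what can be known about a worker. We call this the worker's *record* $Z$. Draw $w\sim\nu$.

* If $m=\infty$, let $Z=w$ and $\gamma(t,Z)=g(t,w)$.
* If $m<\infty$, draw $N\sim\mathrm{Poisson}(m)$, then $s_1,\dots,s_N\sim\mu$, and then signs $y_1,\dots,y_N$ with means $g(s_l,w)$, all independently. Let $Z=((s_l,y_l))_{l\le N}$ and
$$\gamma(t,Z)=\frac{\int g_t\Lambda_Z\,d\nu}{\int\Lambda_Z\,d\nu},\qquad\Lambda_Z=\prod_{l\le N}(1+y_lg_{s_l}).$$
The denominator is almost surely positive, and we set $0/0=0$.

In both cases $\gamma(t,Z)=\mathbb E[g(t,w)\mid Z]$, so $\mathbb E\gamma(t,Z)=\delta(t)$. For $0<\lambda<1$, define
$$h_\lambda(x,x')=1-\frac12\sum_{y=\pm1}(1+yx)^\lambda(1-yx')^{1-\lambda},\qquad\phi_{p,\lambda}=-\frac1p\ln(1-p\,h_\lambda),$$
with $\phi_{0,\lambda}=h_\lambda$. The quantity
$$C_\lambda(t,t')=\mathbb E\,\phi_{\rho,\lambda}\big(\gamma(t,Z),\gamma(t',Z)\big)$$
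measures the difference between a task of type $t$ and a task of type $t'$ with the opposite answer. Finally, let
$$H(t,t')=\sup_{0<\lambda<1}\Big[C_\lambda(t,t')-\lambda\,r(\delta(t))-(1-\lambda)\,r(\delta(t'))\Big],$$
$$J(r)=\operatorname*{ess\,inf}_{(t,t')\sim\mu\otimes\mu}H(t,t'),\qquad I=J(0)=\operatorname*{ess\,inf}_{(t,t')}\ \sup_\lambda C_\lambda(t,t').$$

The following theorem replaces (1).

**Theorem 5.1.** *Let $f$ be nondegenerate. The algorithm with target $r$ satisfies, almost surely,*
$$\mathbb P(\hat a_i\ne a_i\mid t_i)\le\exp\big(-k\,(r(\delta_i)+J(r)-o(1))\big).$$
*The $o(1)$ is uniform in $i$, in $t_i$ and in the true answers.*

The constant $J(r)$ cannot be increased for any $f$.

**Theorem 5.2.** *Let the answers be uniform and independent of the features, and let $\theta(i)=e^{k\,r(\delta_i)}$. Every estimator, even one that knows $(f,\mu,\nu)$, satisfies*
$$\mathbb E[\mathcal L_\theta]\ge\exp\big(-k\,(J(r)+o(1))\big).$$
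*Moreover, if $k/\ln T\to\kappa<\infty$ and $\kappa I<1$, then $\mathbb P(\hat a=a)\to0$.*

Thus, for nondegenerate $f$, a per-task bound $\exp(-k(r(\delta_i)-o(1)))$ is attainable if and only if $J(r)\ge0$.

Degenerate $f$, for example one with workers who are always right, is handled by adding a little noise.

**Theorem 5.3.** *Let $\rho<1$ and $\epsilon>0$. There is $\beta>0$, depending only on $(\epsilon,m,\rho,r)$, with the following property. If each response is first flipped independently with probability $\beta/2$, then the bound of Theorem 5.1 holds without nondegeneracy, with $J(r)-\epsilon$ in place of $J(r)$.*

**Corollary 5.4.** *The optimal error is*
$$\inf_{\hat a}\ \max_{a\in\{-1,1\}^T}\mathbb E[\mathcal L_1]=\exp\big(-(I+o(1))k\big).$$
*Suppose $k/\ln T\to\kappa<\infty$. If $\kappa I>1$, the algorithm with $r=0$ recovers all answers with probability tending to one (using a small enough $\beta$ if $f$ is degenerate). If $\kappa I<1$, no estimator does.*

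### 5.1 The Size of the Exponent

**Proposition 5.5.**

1. *For $r(\delta)=1-\sqrt{1-\delta^2}$, which is at least $\delta^2/2$, we have $J(r)\ge0$. Also $I\ge\delta_*^2/2$.*
2. *Assume Condition 2.2, and let $\Delta=\operatorname{ess\,inf}_{(t,t')}\|g_t+g_{t'}\|_2$. At every load $m\in(0,\infty]$, we have $I>0$ if and only if $\Delta>0$. If $m=\infty$, then $I\ge\Delta^2/8$.*

By part 1, the threshold is at most $2\delta_*^{-2}\ln T$, compared with the $O(\delta_*^{-6-\epsilon}\ln(T)^{3/2})$ responses of [15, Corollary 5.6]. It can be far smaller, as the first example shows.

*No uniform gap.* Let $g(t,w)=(t+w)/3$, with $t$ uniform on $[0,1]$ and $w$ uniform on $[-1,1]$. Then $\delta_*=0$ but $\Delta^2=4/27$. So $O(\ln T)$ responses per task recover every answer, at any load. By contrast, at bounded load the central limit theorem shows that majority voting errs with constant probability when $t_i\le k^{-1/2}$. On the same budget it makes $\Omega(T/\sqrt{\ln T})$ errors in expectation.

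*One task type.* By symmetry and concavity, $\lambda=1/2$ is optimal. For $\rho=1$ this gives $I=-\mathbb E\ln(2\sqrt{f(1-f)})$, the exponent of [7].

*The cost of hidden task types.* Let $m=\infty$, let $w$ be a uniform sign, and take two types with rows $\delta\pm w/2$. An oracle that knows the matrix $F$ has exponent $C_{1/2}(t,t)\ge1/8$, whereas $I\to0$ as $\delta\to0$. The infimum over *pairs* of types is therefore essential.

## 6 PROOFS

### 6.1 Preliminaries

**Proof of Lemma 4.1.** In a round that updates $D$, we have $x^\top(K-D)z>n_1n_2/q$. The update therefore lowers $\|K-D\|_F^2$ by more than $2n_1n_2/q^2-n_1n_2/q^2=n_1n_2/q^2$. Since $\|K\|_F^2\le n_1n_2$, one of the $q^2$ rounds stops.

At that point $\|K-D\|_\square\le(1+2/\kappa_0)/q$. Now $(\mathrm{Id}-P)D=0$, and multiplication by $\mathrm{Id}-P$ at most doubles $\|\cdot\|_\square$. □

**Continuity.** Restrict $x,x'$ to $[-b,b]$, where $b\le1$, and $b<1$ if $\rho=1$. For $p$ near $\rho$, the quantity $1-ph_\lambda$ is bounded away from zero, so $0\le\phi_{p,\lambda}\le c$. It is also log-convex in $\lambda$, so $\phi_{p,\lambda}$ is concave in $\lambda$. We use two facts, for $0<\eta<1/2$.

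* **(C1)** If a concave function on $(0,1)$ is bounded by $c$ in absolute value, then restricting its supremum to $[\eta,1-\eta]$ loses at most $2c\eta$.
* **(C2)** For $\lambda\in[\eta,1-\eta]$, the function $\phi$ is bounded and uniformly continuous in $(p,\lambda,x,x')$. Hence an average of $\phi_{p,\lambda}(X,X')$ is uniformly continuous in $p$, in $\lambda$, and in $(X,X')$ for the $L^1$ distance. The modulus does not depend on the probability space.

We also need a perturbation bound. Suppose $\Lambda,\Lambda'\ge0$, $\int\Lambda>0$ and $|u|\le1$. Put $\gamma=\int u\Lambda/\int\Lambda$ and $\gamma'=\int u\Lambda'/\int\Lambda'$. Then $(\gamma-\gamma')\int\Lambda=\int(u-\gamma')(\Lambda-\Lambda')$, so
$$|\gamma-\gamma'|\le\frac{2\|\Lambda-\Lambda'\|_1}{\int\Lambda}.\tag{2}$$

The next lemma explains why bounded load needs no regularity.

**Lemma 6.1.** *For every $\epsilon>0$ there is a finite measurable partition of $\Omega_T$ whose cells $U$ have envelopes $0\le e_U\le2$ with $\mathbb Ee_U(Z)\le\epsilon$ and $|\gamma(t,\cdot)-\gamma(t',\cdot)|\le e_U$ for all $t,t'\in U$.*

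**Proof.** For $m=\infty$ this is Condition 2.2. For $m<\infty$, write $\gamma(t,Z)=\langle g_t,\ell_Z\rangle$, where $\ell_Z=\Lambda_Z/\int\Lambda_Z\in L^2(\nu)$. Let $Q_d$ be finite rank orthogonal projections increasing to the identity of the separable space $L^2(\nu)$.

The vectors $Q_dg_t$ lie in a finite-dimensional ball. So there is a finite partition with $\|Q_d(g_t-g_{t'})\|_2\le1/d$ in each cell. An envelope for all its cells is
$$e(Z)=\min\big\{2,\ \|\ell_Z\|_2/d+2\|\ell_Z-Q_d\ell_Z\|_2\big\}.$$
Its mean tends to zero as $d\to\infty$, by dominated convergence. □

Fix one such *$\epsilon$-partition* for each rational $\epsilon$. Remove from $\Omega_T$ all their null cells and the null set $\{\delta\le0\}$. Within a cell, $\delta$ varies by at most $\epsilon$. By (C1) and (C2), the oscillation of $H$ on a product of two cells tends to zero with $\epsilon$. Every such product has positive measure, so
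$$H(t,t')\ge J(r)\quad\text{for all }t,t'.\tag{3}$$

Let $A\subset[T]$ be deterministic, with $n=|A|$ and $n/T\to1$. The record of worker $j$ is $Z_j=w_j$ if $m=\infty$. If $m<\infty$, it is
$$Z_j=\big((t_l,a_lM_{lj})\big)_{l\in A,\ M_{lj}\ne0}.$$

**Lemma 6.2.** *Let $\hat{\mathbb E}$ be the average over $Z_1,\dots,Z_W$. Fix $\epsilon,\eta>0$ and a bounded measurable $\zeta$. Overwhelmingly, $|\hat{\mathbb E}\zeta-\mathbb E\zeta(Z)|\le\epsilon$, and for all $t,t'$ and all $\lambda\in[\eta,1-\eta]$,*
$$|\hat{\mathbb E}\gamma(t,\cdot)-\delta(t)|\le\epsilon,\qquad\big|\hat{\mathbb E}\phi_{p,\lambda}(\gamma(t,\cdot),\gamma(t',\cdot))-C_\lambda(t,t')\big|\le\epsilon.$$
*If $m<\infty$, the same holds when $\hat{\mathbb E}$ is the expectation over $Z_1$ given $t_A=(t_l)_{l\in A}$.*

**Proof.** Consider one function $\zeta$ first. For $m=\infty$ the claim is the strong law of large numbers. We apply it to only countably many functions.

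Let $m<\infty$, so that $W/T\to\infty$. Given the task features and answers, the $Z_j$ are i.i.d., with a law that depends only on $t_A$. By Hoeffding's inequality, the average of $\zeta(Z_j)$ is within $\epsilon/3$ of $\mathbb E[\zeta(Z_1)\mid t_A]$, except with probability $2e^{-cW}$.

Changing one $t_l$ changes this conditional mean by at most $2p\|\zeta\|_\infty$, and $np^2=O(1/T)$. By McDiarmid's inequality, it is within $\epsilon/3$ of $\mathbb E\zeta(Z_1)$, except with probability $2e^{-cT}$. Finally, $Z_1$ has the law of $Z$ with $\mathrm{Bin}(n,p)$ in place of $\mathrm{Poisson}(m)$. The total variation distance between these laws tends to zero. Since $T/k\to\infty$, the claim for $\zeta$ follows.

For the uniform statements, take a sufficiently fine partition from Lemma 6.1. Apply the first claim to its envelopes, and to the displayed functions at one representative per cell, with $p=\rho$ and $\lambda$ in a finite grid. Then use (C2). □

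### 6.2 Proof of the Upper Bound

Fix a fold $B$ and a task $i\in B$. All probabilities in this subsection are conditional on $t_i$, and all bounds are uniform in $i$, $t_i$ and $a$.

Let $\Pi$ be the matrix that averages within worker classes. For a task $l$, define the vectors $\mathbf g_l=(g(t_l,w_j))_j$ and $\boldsymbol\gamma_l=(\gamma(t_l,Z_j))_j$. The *true profile* $x_l^\circ$ is $\Pi\mathbf g_l$ with its entries at discarded workers set to zero.

The main step shows that the classes, which are computed without any features or answers, are as informative as the records.

**Lemma 6.3.** *For every $\epsilon>0$, overwhelmingly $\max_{l\in B}\|x_l^\circ-\boldsymbol\gamma_l\|_1\le\epsilon$.*

**Proof.** Discarded workers contribute at most $1/q$. It suffices to bound $\|\Pi\mathbf g_l-\boldsymbol\gamma_l\|_1$ by an absolute multiple of $\epsilon$.

**Case $m=\infty$.** Here $\mathbf g_l=\boldsymbol\gamma_l$. Let $K_{jl}=a_lg(t_l,w_j)$ for $l\in A$. Bernstein's inequality and a union bound over sign vectors give
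$$\mathbb P\big(\|M_A^\top/p-K\|_\square>1/q\big)\le2^{n+W}\exp\big(-pnW/(4q^2)\big).$$
Both $k/q^2$ and $pn/q^2$ diverge, so Lemma 4.1 applies overwhelmingly.

Also overwhelmingly, each cell $U$ of the $\epsilon$-partition contains at least $\mu(U)n/2$ tasks of $A$, and $\hat{\mathbb E}e_U\le2\epsilon$. Let $\mathbf g_U$ be the mean of $\mathbf g_l$ over those tasks. Testing the cut norm against $z_l=a_l\mathbb I(t_l\in U)$ gives
$$\|(\mathrm{Id}-\Pi)\mathbf g_U\|_1\le\frac{2c_0}{q\,\mu(U)}.$$
Any task with $t_l\in U$ has $\|\mathbf g_l-\mathbf g_U\|_1\le2\epsilon$. Hence $\|(\mathrm{Id}-\Pi)\mathbf g_l\|_1\le4\epsilon+o(1)$.

**Case $m<\infty$.** There are four steps.

*Step 1: the task groups are tight.* For $l\in A$, let $u_l=a_lg_{t_l}$, and let $K_{ll'}=\langle u_l,u_{l'}\rangle$. Condition on the task features and answers. By symmetry of the assignment, $\mathbb EY_{ll'}=K_{ll'}$ for $l\ne l'$.

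For sign vectors $x,z$, the quantity $x^\top Yz/n^2$ is an average of $W$ independent terms bounded by $1/p_2$, and $p_2$ has a positive limit. The diagonal of $K$ contributes at most $1/n$. So, for large $T$,
$$\mathbb P(\|Y-K\|_\square>1/q)\le4^n\exp\big(-Wp_2^2/(8q^2)\big).$$
Since $W/(Tq^2)\to\infty$, Lemma 4.1 applies overwhelmingly.

Let $\tilde u_l$ be the mean of $u_{l'}$ over the group of $l$, and let $\xi_l=u_l-\tilde u_l$. The Gram matrix of the $\xi_l$ is $(\mathrm{Id}-P)K(\mathrm{Id}-P)$. Therefore
$$\Big\|\frac1n\sum_{l\in A}z_l\xi_l\Big\|_2^2\le\frac{2c_0}q\quad\text{for all }z\in[-1,1]^A.\tag{4}$$

Fix $\tau\in(0,1)$. By separability, there is a measurable map $v$ from $\Omega_T$ to the unit ball of $L^2(\nu)$ that takes a finite number $N_v$ of values and has $\int\|g_t-v(t)\|_2\,d\mu\le\tau$. Overwhelmingly, the corresponding average over $A$ is at most $2\tau$.

We have $\sum_l\langle\xi_l,\tilde u_l\rangle=0$ and $\|\xi_l\|_2\le2$. Applying (4) once for each value of $v$, we get, for large $T$,
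$$\frac1n\sum_l\|\xi_l\|_2^2=\frac1n\sum_l\langle\xi_l,u_l\rangle\le\frac1n\sum_l\langle\xi_l,a_lv(t_l)\rangle+4\tau\le N_v\sqrt{2c_0/q}+4\tau\le5\tau.$$

*Step 2: most workers see only well-grouped tasks.* Let $d_l$ be the number of responses to task $l$. By Bernstein's inequality and a union bound over signs, $\sum_{l\in A}|d_l-k|\le\tau nk$, except with probability $2^ne^{-\tau^2nk/4}$. Put $S_j=\sum_{l\in A:\,M_{lj}\ne0}\|\xi_l\|_2$. Overwhelmingly,
$$\frac1W\sum_jS_j=\frac1W\sum_{l\in A}d_l\|\xi_l\|_2\le np\,\big(\sqrt{5\tau}+2\tau\big).\tag{5}$$

*Step 3: posterior means are nearly constant on classes.* We have $\Lambda_{Z_j}=\prod_{l\in A}(1+M_{lj}u_l)$. If $N_j\le q$, put $\Lambda_j'=\prod_{l\in A}(1+M_{lj}\tilde u_l)$, and otherwise put $\Lambda_j'=1$. Then $\Lambda'_j$ depends only on the class of $j$. For $l\in B$, the vector
$$\boldsymbol\gamma'_l=\Big(\textstyle\int g_{t_l}\Lambda_j'\big/\int\Lambda_j'\Big)_j$$
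is therefore constant on classes.

Choose a constant $N_0$ such that $\mathbb P(N>N_0\text{ or }\int\Lambda_Z<1/N_0)\le\epsilon$. By Lemma 6.2, overwhelmingly at most $2\epsilon W$ workers have such a record. Consider any other worker, with $T$ large enough that $q\ge N_0$. All factors lie in $[0,2]$, so $\|\Lambda_{Z_j}-\Lambda'_j\|_1\le2^{N_0-1}S_j$. By (2), simultaneously for all $l\in B$,
$$\|\boldsymbol\gamma_l-\boldsymbol\gamma_l'\|_1\le4\epsilon+N_02^{N_0}\frac1W\sum_jS_j.$$
Since $np\to m$, a small enough $\tau$ in (5) makes this at most $5\epsilon$. Hence $\|(\mathrm{Id}-\Pi)\boldsymbol\gamma_l\|_1\le10\epsilon$.

*Step 4: class averages match posterior means.* Condition on all task features, the answers and $M_A$. The classes are then fixed. The $w_j$ are independent, with densities proportional to $\Lambda_{Z_j}$. So the entries of $\mathbf g_l-\boldsymbol\gamma_l$ are independent and centered.

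Now $\|\Pi(\mathbf g_l-\boldsymbol\gamma_l)\|_1$ is the maximum of $s^\top(\mathbf g_l-\boldsymbol\gamma_l)/W$ over the at most $2^R$ sign vectors $s$ that are constant on classes. By Hoeffding's inequality, it is at most $\epsilon$ for all $l\in B$, except with probability $T2^Re^{-\epsilon^2W/2}$. Together with Step 3, this gives $\|\Pi\mathbf g_l-\boldsymbol\gamma_l\|_1\le11\epsilon$ overwhelmingly. □

We turn to the dictionary. Let $\mathcal G$ be the $\sigma$-field generated by all features, the answers and $M_A$. Given $\mathcal G$, the classes are fixed and the rows of $M$ in $B$ are independent.

For a cell $U$ of the $\epsilon$-partition, let $\mathcal X_U$ be the set of grid vectors $x$ such that $\|x-x_l^\circ\|_\infty\le1/q$ for some $l\in B$ with $t_l\in U$. Let $\mathcal X=\bigcup_U\mathcal X_U$. These sets are $\mathcal G$-measurable.

**Lemma 6.4.** *Overwhelmingly, $\mathcal D\subseteq\mathcal X$, and $\mathcal D$ meets every $\mathcal X_U$.*

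**Proof.** Let $\hat\delta(t)=\frac1W\sum_jg(t,w_j)$. Call $l\in B$ *typical* if

(i) $|\hat\delta(t_l)-\delta_l|\le1/q$, and

(ii) $\|a_lX_l-x_l^\circ\|_\infty\le1/q$.

We first show that overwhelmingly fewer than $\alpha|B|$ tasks are atypical. Consider at most $|B|$ independent events, each of probability at most $n_0^{-1/2}$. At least $s=\alpha|B|/3$ of them occur with probability at most $(3e\,n_0^{-1/2}/\alpha)^s\le e^{-s}$. Since $s/k\ge n_0^{1-o(1)}$, overwhelmingly fewer than $s$ occur.

Given $\mathcal G$, each retained class average of $M_{lj}/p$ has variance at most $qR/k$. If all of them are within $1/(2q)$ of their means, then (ii) holds. By Chebyshev's inequality, (ii) fails with probability at most $4q^3R^2/k\le n_0^{-1/2}$, independently over $l$. So overwhelmingly it fails for fewer than $s$ tasks.

If $m<\infty$, then (i) holds for all tasks, except with probability $2Te^{-W/(2q^2)}$. If $m=\infty$, consider the set of $t$ with $|\hat\delta(t)-\delta(t)|>W^{-1/4}$. Its $\mu$-measure has mean at most $2e^{-\sqrt W/2}$ over the worker features. By Markov's inequality and Borel–Cantelli, for almost every crowd that measure is eventually at most $1/W$. So overwhelmingly (i) fails for fewer than $s$ tasks other than $i$. This proves the bound on atypical tasks.

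A typical task satisfies
$$|a_l\bar X_l-\delta_l|\le3/q,\tag{6}$$
where (i), (ii) and the discarded workers each contribute $1/q$. Every $x\in\mathcal D$ equals $\pm a_lX_l$ for some typical $l$. The minus sign would give $\bar x\le3/q$ by (6), which is excluded. Hence $x\in\mathcal X$.

For each cell $U$, choose $d_U>0$ with $\mu\{t\in U:\delta(t)>d_U\}\ge\mu(U)/2$. Since $|B|/k\to\infty$, overwhelmingly at least $\mu(U)|B|/4$ tasks of $B$ lie in this set. At most $G\alpha|B|=|B|/q$ tasks have a profile that fails the frequency requirement in step 3 of the algorithm. So for large $T$ the set contains a typical task $l$ that meets the requirement. By (6), $a_l\bar X_l\ge d_U-3/q>3/q$. Thus $a_lX_l\in\mathcal D\cap\mathcal X_U$. □

**Proof of Theorem 5.1.** Fix $\eta$ and $\epsilon$, and let $U$ be the cell of $t_i$ in the $\epsilon$-partition. Let $\mathcal E$ be the event that the conclusions of Lemmas 6.2 and 6.3 hold and that all envelopes have $\hat{\mathbb E}e_U\le2\epsilon$. This event is $\mathcal G$-measurable and overwhelming.

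Under the conclusion of Lemma 6.4, an error on task $i$ requires some $x\in\mathcal X_U$ and $x'\in\mathcal X$ with
$$e^{kr(\bar x')}\prod_j(1-a_iM_{ij}x_j')\ \ge\ e^{kr(\bar x)}\prod_j(1+a_iM_{ij}x_j).\tag{7}$$
This condition does not involve $\mathcal D$, so the dependence of $\mathcal D$ on row $i$ is harmless.

Condition on $\mathcal G$, assume $\mathcal E$, and fix such a pair. By nondegeneracy, for large $T$ the entries of $x$ and $x'$ are bounded in absolute value by a constant $b<1$. For $\lambda\in[\eta,1-\eta]$, Markov's inequality bounds the probability of (7) by
$$e^{k(1-\lambda)(r(\bar x')-r(\bar x))}\prod_j\bigg[1-p+p\sum_{y=\pm1}\frac{1+y\,g(t_i,w_j)}2\Big(\frac{1-yx_j'}{1+yx_j}\Big)^{1-\lambda}\bigg].$$
The factors of discarded workers equal one. Within a retained class, every factor is the same affine function of $g(t_i,w_j)$. By the arithmetic–geometric mean inequality, replacing $g(t_i,w_j)$ by $x^\circ_{ij}$ can only increase the product.

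Next replace $x_{ij}^\circ$ by $x_j$. This changes the logarithm of the $j$th factor by at most $cp|x_{ij}^\circ-x_j|$, where $c$ depends only on $b$. The factor becomes $1-ph_\lambda(x_j,x_j')$. So (7) has probability at most $e^{-kE_\lambda}$, where
$$E_\lambda=\frac1W\sum_j\phi_{p,\lambda}(x_j,x_j')+(1-\lambda)\big(r(\bar x)-r(\bar x')\big)-c\|x_i^\circ-x\|_1.$$

On $\mathcal E$, for large $T$, we have $\|x-\boldsymbol\gamma_i\|_1\le4\epsilon$ and $\|x-x_i^\circ\|_1\le5\epsilon$. Also $\|x'-\boldsymbol\gamma_l\|_1\le2\epsilon$ for some $l\in B$. By Lemma 6.2, (C2) and the uniform continuity of $r$,
$$E_\lambda\ge r(\delta_i)+\big[C_\lambda(t_i,t_l)-\lambda r(\delta_i)-(1-\lambda)r(\delta_l)\big]-\varpi_\eta(\epsilon).$$
Here $\varpi_\eta(\epsilon)$ is deterministic and tends to zero with $\epsilon$. Optimize over $\lambda$, using (C1) and (3), and sum over the at most $G^2=e^{o(k)}$ pairs. For every constant $C$ and all large $T$, we obtain
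$$\mathbb P(\hat a_i\ne a_i\mid t_i)\le G^2\exp\big(-k(r(\delta_i)+J(r)-c\eta-\varpi_\eta(\epsilon))\big)+e^{-Ck}.$$
Let $\epsilon\to0$ and then $\eta\to0$. □

### 6.3 Proof of the Lower Bound

**Lemma 6.5.** *Let $P,Q$ be densities of finite measures, and let $\Psi(\lambda)=\ln\int P^\lambda Q^{1-\lambda}$. Suppose $|\Psi|\le V_0$ on $(0,1)$ and $\Psi''\le V_1$ on $[\eta,1-\eta]$. Then*
$$\ln\int\min(P,Q)\ge\min_{[\eta,1-\eta]}\Psi-4\eta V_0-\sqrt{V_1}.$$

**Proof.** Let $\lambda$ attain the minimum. Under the probability density $e^{-\Psi(\lambda)}P^\lambda Q^{1-\lambda}$, the variable $\ell=\ln(P/Q)$ has mean $\Psi'(\lambda)$ and variance $\Psi''(\lambda)$. The function $\chi(s)=\min((1-\lambda)s,-\lambda s)$ is 1-Lipschitz. By Jensen's inequality,
$$\ln\int\min(P,Q)=\Psi(\lambda)+\ln\mathbb Ee^{\chi(\ell)}\ge\Psi(\lambda)+\chi(\Psi'(\lambda))-\sqrt{V_1}.$$
If $\Psi'(\lambda)=0$ we are done. If $\Psi'(\lambda)>0$, then $\lambda=\eta$, and convexity gives $\Psi'(\eta)\le2V_0/(1-\eta)\le4V_0$. Hence $\chi(\Psi'(\eta))\ge-4\eta V_0$. The remaining case is symmetric. □

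**Proof of Theorem 5.2.** Fix $\epsilon,\eta>0$. We reveal enough information to split the problem into independent single-task problems. In each one, $P_t^\pm$ denotes the law of the data for type $t$ and answer $\pm1$.

*Reduction for $m=\infty$.* The crowd is fixed, so the triples consisting of $t_i$, $a_i$ and row $i$ of $M$ are already independent. We have
$$-\ln\int(P_t^+)^\lambda(P_{t'}^-)^{1-\lambda}=k\,\hat{\mathbb E}\phi_{p,\lambda}(\gamma(t,\cdot),\gamma(t',\cdot)).\tag{8}$$

*Reduction for $m<\infty$.* Supply a $\mathrm{Poisson}((1+\epsilon)W)$ number of workers. There are at least $W$ of them, except with probability $e^{-cW}$. This is negligible even after weighting by $\theta$, because $W/k\to\infty$. So it suffices to treat the Poisson model.

Fix a set $B$ of $o(T)$ tasks, and let $A$ be its complement. Call $i\in B$ *isolated* if no worker receives both $i$ and another task of $B$. The set of isolated tasks is independent of the features and answers. Reveal the features and answers of all tasks other than the isolated ones.

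Sort the workers according to the subset of $B$ they receive. Given the task features and answers, this yields independent Poisson processes, and isolation depends only on the subsets of size at least two. For an isolated task $i$, the only data that depend on $(t_i,a_i)$ come from workers whose subset is $\{i\}$. Given the revealed information, the isolated tasks therefore pose independent problems.

The process for task $i$ has total intensity $k'=(1+\epsilon)k(1-p)^{|B|-1}\le(1+\epsilon)k$. Each of its workers shows responses on $A$, whose law does not depend on $(t_i,a_i)$. Given these, the response to $i$ has mean $a_i\gamma(t_i,Z_j)$. The likelihood formula for Poisson processes gives
$$-\ln\int(P_t^+)^\lambda(P_{t'}^-)^{1-\lambda}=k'\,\mathbb E\big[h_\lambda(\gamma(t,Z_1),\gamma(t',Z_1))\mid t_A\big].\tag{9}$$

*One task.* Work on the event of Lemma 6.2, which for $m<\infty$ concerns only $t_A$. Since $h_\lambda\le\phi_{p,\lambda}$, both (8) and (9) are at most $k(C_\lambda(t,t')+c\epsilon)$ for $\lambda\in[\eta,1-\eta]$.

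We apply Lemma 6.5 to $P=e^{kr(\delta(t))}P_t^+$ and $Q=e^{kr(\delta(t'))}P_{t'}^-$. We may take $V_0=ck$. For $u,v\in(0,1]$ and $\lambda\in[\eta,1-\eta]$,
$$u^\lambda v^{1-\lambda}\ln^2(u/v)\le\sup_{s\ge0}s^2e^{-\eta s}.$$
Since $1-ph_\lambda$ is bounded below, differentiating (8) or (9) twice shows that we may take $V_1=c_\eta k$.

The weighted risk of any test is at least
$$\frac12\iint\Big(\int\min(P,Q)\Big)\,d\mu(t)\,d\mu(t').$$
The pairs with $H(t,t')\le J(r)+\epsilon$ have a fixed positive measure. The risk is therefore at least
$$\exp\big(-k(J(r)+c\epsilon+c\eta+o(1))\big),\tag{10}$$
where $c$ does not depend on $\epsilon$ or $\eta$. Apply this to each task $i$, taking $B=\{i\}$ if $m<\infty$. Letting $\epsilon,\eta\to0$ proves the first claim.

*All tasks.* Let $r=0$ and $\kappa I<1$. For small $\epsilon$ and $\eta$, the bound (10) is at least $T^{-1+\tau}$ for some $\tau>0$. With $n'$ independent problems, the optimal probability of solving all of them is the product of the individual optima. It is thus at most $(1-T^{-1+\tau})^{n'}$.

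For $m=\infty$ we have $n'=T$. For $m<\infty$, take $|B|=\lceil T/k^2\rceil$. A task fails to be isolated with probability at most $(1+\epsilon)Wp^2(|B|-1)=O(1/k)$. By Markov's inequality, $n'\ge|B|/2=T^{1-o(1)}$ with probability tending to one. In both cases the success probability tends to zero. □

### 6.4 Proofs of the Remaining Results

**Proof of Theorem 5.3.** The flipped responses follow the model with the nondegenerate function $(1-\beta)g$, so Theorem 5.1 applies to them. Let $Z^\beta$ and $\gamma^\beta$ be the record and the posterior mean in that model. The gaps change by at most $\beta$. By (C1) and (C2), it suffices to find a coupling under which $\mathbb E|\gamma^\beta(t,Z^\beta)-\gamma(t,Z)|\to0$ as $\beta\to0$, uniformly in $t$ and $f$.

For $m=\infty$ this quantity is at most $\beta$. For $m<\infty$, flipping the signs in $Z$ gives $\mathbb P(Z^\beta\ne Z)\le m\beta/2$. Given $s_1,\dots,s_N$, the signs $y$ have probability $2^{-N}\int\Lambda_Z$. Moreover, for each $w$,
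$$\sum_y2^{-N}|\Lambda_Z(w)-\Lambda^\beta_Z(w)|\le N\beta,$$
because the left side is the $L^1$ distance between two product laws whose factors are at distance at most $\beta$. By (2), $\mathbb E|\gamma^\beta(t,Z)-\gamma(t,Z)|\le\beta+2m\beta$. The total is at most $(1+3m)\beta$. □

**Proof of Corollary 5.4.** Take $r=0$. Theorems 5.1 and 5.3 give the upper bound on $\mathbb E[\mathcal L_1]$, and $\mathbb P(\hat a\ne a)\le T\,\mathbb E[\mathcal L_1]$. Theorem 5.2 gives both converses. □

**Proof of Proposition 5.5.** (1) Write $\delta=\delta(t)$ and $\delta'=\delta(t')$. We have $\phi_{\rho,\lambda}\ge h_\lambda$, and $h_\lambda$ is jointly convex. So $C_\lambda(t,t')\ge h_\lambda(\delta,\delta')$.

Choose $\lambda$ with $\lambda\operatorname{artanh}\delta=(1-\lambda)\operatorname{artanh}\delta'$. Using $1+y\delta=\sqrt{1-\delta^2}\,e^{y\operatorname{artanh}\delta}$, we get
$$h_\lambda(\delta,\delta')=1-(1-\delta^2)^{\lambda/2}(1-\delta'^2)^{(1-\lambda)/2}\ge\lambda r(\delta)+(1-\lambda)r(\delta').$$
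Gaps equal to one follow by continuity, using (C1) and (C2). This gives $J(r)\ge0$ and $I\ge r(\delta_*)\ge\delta_*^2/2$.

(2) Let $S\subset L^2(\nu)$ be the support of the law of $g_t$. It is compact by Condition 2.2, and $\Delta=\min_{u,u'\in S}\|u+u'\|_2$. Put $v=g_t+g_{t'}$ and $V=\gamma(t,Z)+\gamma(t',Z)=\mathbb E[v(w)\mid Z]$.

If $\Delta=0$, then $\mathbb E|V|$ is arbitrarily small on sets of pairs of positive measure. Since $\phi_{\rho,\lambda}(x,-x)=0$, (C1) and (C2) give $I=0$.

Suppose $\Delta>0$. The standard inequality between total variation and Hellinger distance gives $h_{1/2}(x,x')\ge(x+x')^2/8$. Hence $C_{1/2}(t,t')\ge\mathbb EV^2/8$, which for $m=\infty$ is at least $\Delta^2/8$.

For $m<\infty$, we have $\mathbb E[y_1V\mid N=1,\ s_1=s]=\langle v,g_s\rangle$, so
$$\mathbb EV^2\ge me^{-m}\int\langle v,g_s\rangle^2\,d\mu(s).$$
With $v=u+u'$, the right side is a continuous function of $(u,u')\in S^2$. If it vanishes, then $v$ is orthogonal to $S$. This forces $\|v\|_2^2=\langle v,u\rangle+\langle v,u'\rangle=0$, contradicting $\Delta>0$. Its minimum over the compact set $S^2$ is therefore positive, and $I>0$. □

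## 7 DISCUSSION

Under random assignment, ignorance of $f$ costs nothing in the error exponent. The exponent is determined by the two most easily confused task types with opposite answers, as seen through what the workers' other responses reveal about them.

The results have three limitations. First, they concern a fixed $f$ with i.i.d. features, and the $o(1)$ terms depend on $f$. Second, the resolution $q$ was chosen to cover every measurable $f$, and it grows far too slowly for practical use. Finite-sample rates for smooth classes would need different tuning and a quantitative analysis. Third, the lower bound applies to the independent assignment of [15]. Regular or adaptive assignments may have larger exponents, and we have not determined them.
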